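# CROSS-HINDCASTING: THE OPTIMAL ORACLE FACTOR FOR SUPPORT-ONLY OPERATOR SELECTION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Support-only selection picks one of $N$ frozen simulators from $h$ observed transitions and then runs it for $H\ge h$ steps. We determine, up to universal constants, how much worse than the best candidate this choice must be. The result covers arbitrary stationary dynamics, arbitrary candidates with bounded outputs, and every error norm. For $p$th-power error with $1\le p\le2$, the optimal factor is $(mK)^{1/p}$, where $m=\lceil H/h\rceil$ and $K$ is the $m$-step martingale type constant of the norm. It has order $H/h$ for mean error and only $\sqrt{H/h}$ for root-mean-square $L^2$ error. We attain it by *cross-hindcasting*, a training-free tournament that checks each candidate's earlier forecast against its rivals' later forecasts. The guarantee needs no stability assumption and applies to independent prefixes or to one spatially extended prefix. Its dependence on sample size, beam size and nonstationarity is also optimal. Comparisons are necessary: no rule that scores candidates separately can improve on the order $H/h$.

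## 1 INTRODUCTION

Learned PDE solvers are often validated over a few steps and deployed over many, and short-horizon accuracy can conceal long-horizon failure (Park et al., 2026). The problem is unavoidable in Neural Operator Splitting (NOS), which must choose a composition of frozen operators from a short observed prefix (Serrano et al., 2026).

HINDCAST-NOS (Anonymous, 2027) ranks the candidates by closed-loop replay inside that prefix. Its Theorem 4.3 bounds the selected candidate's error by a factor of order $H/h$ times the best error in the beam. That theorem concerns a two-coordinate linear model with nonnegative error memory. For general candidates the paper gives an additive bound that involves powers of Lipschitz constants. This leaves open whether any selector has a bounded oracle factor for nonlinear, unstable simulators, and what the best factor is.

We answer both questions. The information that replay misses lies beyond the end of the prefix. A candidate can be launched from both ends of the prefix toward the same future frame. That frame is unobserved, but the revision between the two forecasts can be computed, and so can its direction relative to a rival's forecast.

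We prove three things.

- Cross-hindcasting satisfies a multiplicative oracle inequality without any linearity, continuity or stability assumption on the truth or the candidates (Theorem 4.1).
- Every term of that inequality is optimal, even among procedures that may combine or retrain the candidates (Theorem 4.3). This identifies the optimal factor for every norm (Corollary 4.5).
- Every rule that scores a candidate using only the data and that candidate's own rollouts has factor at least of order $H/h$ (Theorem 4.4). In mean square, pairwise comparison is quadratically better.

## 2 BACKGROUND AND PROBLEM SETTING

Lorenz (1982) used differences between successive forecasts to study error growth. Later forecasts stand in for the truth in temporal-difference learning (Sutton, 1988) and in forecast rationality tests (Patton & Timmermann, 2012).

The closest guarantees concern scalar value functions. In $L^2$, linear temporal-difference learning has an approximation factor of order the square root of the horizon (Tsitsiklis & Van Roy, 1997), and Mou et al. (2020) proved this optimal. Amortila et al. (2023) found optimal off-policy factors for linear classes. Xie & Jiang (2021), Liu et al. (2025) and van der Laan et al. (2026) select value functions by tournaments, the last with penalized comparisons and $L^2$ oracle inequalities under misspecification. The square root in our Hilbert case is the forecasting counterpart of this line of work. To our knowledge, the characterization for general error norms and the necessity of comparisons are new. The antisymmetric form of our tournament follows $\rho$-estimation (Baraud et al., 2017).

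### 2.1 Support-only selection

Let $(u^t)$ be a random trajectory and let $F_1,\dots,F_N$ be fixed measurable maps of its state space. The selector observes $u^{-h},\dots,u^0$ and forecasts $u^1,\dots,u^H$, where $1\le h\le H$. Put $m=\lceil H/h\rceil$ and fix $p\in[1,2]$.

Errors are measured through *probes* $\pi_1,\dots,\pi_n$, which are measurable maps from states to a separable real Banach space $X\ne\{0\}$. The future error and the risk of candidate $c$ are

$$E_c=\frac1{nH}\sum_{i=1}^n\sum_{j=1}^H\big\|\pi_iF_c^j(u^0)-\pi_iu^j\big\|^p,\qquad R(c)=\mathbb E E_c,\qquad R_\star=\min_cR(c).\tag{1}$$

In the *ensemble setting*, the state lists $n$ independent copies of a system, candidates act on each copy separately, and $\pi_i$ returns copy $i$. In the *spatial setting*, there is one field and $\pi_i$ returns its value at site $i$.

We use three parameters.

- **Diameter $D$.** For each probe, its values on true frames and on rollouts lie in a fixed set of diameter at most $D$. Clipping may be built into the probe.
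- **Dependence $\chi$.** The record of a probe consists of its values on $u^{-h},\dots,u^H$ and on all $H$-step rollouts from $u^{-h}$ and $u^0$. The probes split into $\chi$ classes, each with mutually independent records. In the ensemble setting, $\chi=1$.
- **Drift $\gamma$.** For each $i$, the laws of $\big(\pi_iu^{t+j},\pi_iF_c^j(u^t)\big)_{c\le N,\,1\le j\le H}$ at $t=-h$ and at $t=0$ are within total variation $\gamma$.

Stationary trajectories, including chaotic flows started from an invariant measure, have $\gamma=0$. An arbitrary transient has $\gamma\le h/T$ if its forecast origin is drawn uniformly from $T$ consecutive times.

### 2.2 Replay inside the prefix

Stationarity does not make replay reliable.

**Proposition 2.1 (Replay can lose an exponential factor).** *There are a constant trajectory and two affine candidates $A,B$ such that $A$ has strictly smaller error at every step of every replay inside the prefix, while $R(A)\ge 2^{p(H-h-1)}R(B)/H$.*

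*Proof.* On $\mathbb R$, take $u^t=0$, $F_A(x)=2x+1$ and $F_B(x)=2^h$. Then $F_A^j(0)=2^j-1$. This is below $2^h$ for $j\le h$ and at least $2^{H-1}$ for $j=H$. □

## 3 CROSS-HINDCASTING

### 3.1 A smooth version of the error

A *dyadic martingale* is a sum $M_k=\sum_{i\le k}\varepsilon_id_i$, where the $\varepsilon_i$ are independent uniform signs and $d_i\in X$ depends only on $\varepsilon_1,\dots,\varepsilon_{i-1}$. Let $K_k$ be the least constant such that every such martingale satisfies

$$\mathbb E\|M_k\|^p\le K_k\sum_{i=1}^k\mathbb E\|d_i\|^p.\tag{2}$$

The sequence $K_k$ is nondecreasing and $K_1=1$. Splitting a martingale into $r$ blocks gives $K_{rk}\le r^{p-1}K_k$.

For $\kappa\ge1$, call $\psi:X\to\mathbb R$ a *$\kappa$-gauge* if it is the $p$th power of a norm and

$$\|x\|^p\le\psi(x)\le2\|x\|^p,\qquad \psi(x+s)+\psi(x-s)-2\psi(x)\le\kappa\|s\|^p+\frac{\|x\|^p}{16m}.\tag{3}$$

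**Lemma 3.1 (Existence of a gauge).** *Every $X$ has a gauge with $\kappa=128K_m$.*

The proof, in Appendix A.1, is a finite-horizon version of Pisier's (1975) renorming. The most common cases need no construction. If $p=1$, or if $p=2$ and $X$ is Hilbert, then $\psi=\|\cdot\|^p$ is a $2$-gauge.

### 3.2 Tournament-based selection

Fix a probe $\pi$. For $1\le j\le H$, the earlier and the revised prediction of frame $j-h$ are

$$a_j^c=\pi F_c^j(u^{-h}),\qquad b_j^c=\begin{cases}\pi u^{j-h},&j\le h,\\ \pi F_c^{j-h}(u^0),&j>h.\end{cases}$$

Set $w_j=\lfloor(H-j)/h\rfloor+1\le m$ and $\rho(x)=\min\{\kappa\|x\|^p,4D^p\}$. Define

$$T(c,c')=\frac1H\sum_{j=1}^Hw_j\Big[\psi(a_j^c-b_j^{c'})-\psi(a_j^{c'}-b_j^c)\Big],\qquad V(c)=\frac mH\sum_{j=1}^H\rho(a_j^c-b_j^c),$$

$$U(c,c')=T(c,c')+3V(c)-3V(c').\tag{4}$$

Let $\bar U$ be the average of $U$ over the probes. It is antisymmetric, and a large value is evidence against its first argument.

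> **Algorithm 1: Cross-hindcasting**
>
> **Require:** the prefix, the candidates, $H$, $D$ and a $\kappa$-gauge.
> 1. Roll out every candidate for $H$ steps from $u^{-h}$ and from $u^0$.
> 2. Compute $\bar U(c,c')$ for every pair.
> 3. Choose $\hat c\in\arg\min_c\max_{c'}\bar U(c,c')$.
>
> **Return** the rollout of $\hat c$ from $u^0$.

The algorithm uses $2N$ rollouts and reads no future frame.

## 4 OPTIMAL SUPPORT-TO-FUTURE TRANSFER

### 4.1 From cross-hindcasts to future error

**Theorem 4.1 (Oracle inequality).** *Let $\delta\in(0,1)$ and $\iota=\chi\log(3N/\delta)/n$. With probability at least $1-\delta$,*

$$R(\hat c)\le192\,m\kappa R_\star+1088\,mD^p(\iota+\gamma).\tag{5}$$

*On the same event, for a universal constant $C$, the realized future satisfies*

$$E_{\hat c}\le Cm\kappa\Big(\min_cE_c+D^p(\iota+\gamma)\Big).\tag{6}$$

The proof is in Appendices A.2 and A.3. Inequality (6) compares the selection with the same-beam future oracle of Anonymous (2027).

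**Intuition.** Suppose the rival $c'$ is exact. Then $T(c,c')$ measures how much the error of $c$ falls when its lead time is shortened by $h$. Under stationarity, the weights $w_j$ make these decrements telescope to the full $H$-step error. If the rival is inexact, the comparison is biased by its errors interacting with the revisions of $c$. Those revisions are observable, and $V(c)$ pays for them. The smoothness of the norm sets the price.

**Corollary 4.2 (A single prefix of an extended field).** *Let $u^t$ be a time-stationary field on a periodic $d$-dimensional grid with $n$ sites. Use $p=2$ and point probes with Euclidean values of diameter at most $D$. Suppose the time series on any two sets of sites at sup-distance greater than $\ell$ are independent, and each candidate has receptive radius $r$. With probability at least $1-\delta$, the mean-square future errors satisfy*

$$E_{\hat c}\le C\,\frac Hh\left(\min_cE_c+D^2\,\frac{(2\ell+4rH+1)^d\log(3N/\delta)}n\right).$$

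*Proof.* The record of a site depends only on sites within distance $rH$. Sites at pairwise distance greater than $\ell+2rH$ therefore have mutually independent records. Greedy coloring gives $\chi\le(2\ell+4rH+1)^d$. Apply (6) with $\kappa=2$. □

### 4.2 Matching lower bounds

The lower bounds use the ensemble setting with noiseless, fully observed dynamics. A *system* consists of a deterministic map on a finite subset of $X$, an initial law, and candidate maps. All its frames and rollouts lie in a set of diameter at most $D$.

A *procedure* receives the candidate maps, $n$ independent prefixes, and the prefix of one further independent trajectory. It may output any forecast of that trajectory. Its risk is the expected $p$th-power error averaged over the $H$ leads. A selector is a procedure with risk $\mathbb ER(\hat c)$.

In the next two theorems, $c_0>0$ is universal. The constant $\eta>0$ depends on $X,p,h,H,D$ but not on $n$.

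**Theorem 4.3 (Every term is necessary).** *Let $H\ge4h$. For every $n\ge1$, $N\ge2$, $\gamma\in(0,1]$ and every procedure, each of the following exists.*

*(a) A stationary system with two candidates on which the risk is at least $c_0\,mK_mR_\star+\eta$.*

*(b) A stationary system with $N$ candidates and $R_\star=0$ on which the risk is at least $c_0D^p\min\{1,m\log N/n\}$.*

*(c) A system with drift at most $\gamma$, two candidates and $R_\star=0$ on which the risk is at least $c_0D^p\min\{1,m\gamma\}$.*

Thus some averaging and some control of drift are unavoidable.

A *separate score* is any real function of the $n$ prefixes and of one candidate's rollouts from the observed frames. The rollouts may have any length. The same function is applied to each candidate and the lowest score wins, with ties broken by index. One-step fitting, multi-origin hindcasting and penalties on a candidate's own revisions all have this form.

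**Theorem 4.4 (Comparisons are necessary).** *Let $H\ge4h$. For every $n$ and every separate score, there is a stationary system with two candidates on which*

$$\mathbb ER(\hat c)\ge c_0\,m^pR_\star+\eta.$$

*This holds for every $X$, including $\mathbb R$.*

Both theorems are proved in Appendix B.

### 4.3 The optimal factor for each norm

In the stationary ensemble setting, define $\Gamma$ as the infimum of the numbers $A$ for which some sequence of selectors achieves $\mathbb ER(\hat c)\le A^pR_\star+o(1)$ as $n\to\infty$. For each fixed $N$ and $D$, the remainder must be uniform over dynamics and candidates. So $\Gamma$ is the optimal oracle factor for the error $R^{1/p}$.

**Corollary 4.5 (Characterization).** *For every $X$, $p\in[1,2]$ and $h\le H$, up to universal constants,*

$$\Gamma\asymp(mK_m)^{1/p}.$$

*For $p>1$, we have $\Gamma=o(m)$ as $m\to\infty$ if and only if $X$ is superreflexive.*

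*Proof.* For the upper bound, integrate (5) over $\delta$ and use Lemma 3.1. For $H\ge4h$ the lower bound is Theorem 4.3(a). Otherwise $(mK_m)^{1/p}\le m\le4$ and $\Gamma\ge1$. Appendix C verifies the last assertion and Table 1. □

**Table 1:** Order of the optimal oracle factor. Separate scores have factor at least of order $m$ in every row.

| Aggregation | Frame norm | $\Gamma$ |
|---|---|---|
| Mean ($p=1$) | any norm | $m$ |
| RMS ($p=2$) | $L^2$ or Sobolev $H^s$ | $\sqrt m$ |
| RMS | $L^q[0,1]$, fixed $q\in[2,\infty)$ | $\sqrt m$ |
| RMS | $L^q[0,1]$, $q\in[1,2]$ | $m^{1/q}$ |
| RMS | maximum over $g\ge2$ grid values | $\sqrt{m\min\{m,\log g\}}$ |

When the true frames have comparable norms, the first row corresponds to mean framewise NRMSE. The order $H/h$ found in the two-coordinate model of Anonymous (2027) is therefore the correct general order for that metric, although replay does not attain it.

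## 5 CONCLUSION

Short prefixes can validate long rollouts of unstable simulators. The cost is determined by the ratio $H/h$ and the martingale type of the error norm. Improving on a linear cost requires comparing candidates with each other.

The results are theoretical and the constants are not optimized. They give no useful numerical bound for one small-domain transient with $H\approx h$. The lower bounds place no limit on Lipschitz constants, so a restricted family of equations may admit a smaller factor.

## REFERENCES

P. Amortila, N. Jiang, and C. Szepesvári. The optimal approximation factors in misspecified off-policy value function estimation. *ICML*, 2023.

Anonymous. Support-only hindcasting for test-time neural operator selection. Submitted to *ICLR*, 2027.

K. Ball, E. Carlen, and E. Lieb. Sharp uniform convexity and smoothness inequalities for trace norms. *Invent. Math.*, 115, 1994.

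Y. Baraud, L. Birgé, and M. Sart. A new method for estimation and model selection: ρ-estimation. *Invent. Math.*, 207, 2017.

R. C. James. Some self-dual properties of normed linear spaces. *Ann. of Math. Studies*, 69, 1972.

S. Janson. Large deviations for sums of partly dependent random variables. *Random Structures & Algorithms*, 24, 2004.

P. Liu, L. Zhao, S. Agarwal, J. Liu, A. Huang, P. Amortila, and N. Jiang. Model selection for off-policy evaluation: New algorithms and experimental protocol. *NeurIPS*, 2025.

E. N. Lorenz. Atmospheric predictability experiments with a large numerical model. *Tellus*, 34, 1982.

W. Mou, A. Pananjady, and M. J. Wainwright. Optimal oracle inequalities for solving projected fixed-point equations. arXiv:2012.05299, 2020.

J. Park, S. Koric, G. Krishnan, S. Pamidighantam, and S. Marru. Beyond local accuracy: Benchmarking the rollout reliability of PDE foundation models. arXiv:2610.31935, 2026.

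A. J. Patton and A. Timmermann. Forecast rationality tests based on multi-horizon bounds. *J. Bus. Econ. Statist.*, 30, 2012.

G. Pisier. Martingales with values in uniformly convex spaces. *Israel J. Math.*, 20, 1975.

G. Pisier. *Martingales in Banach Spaces*. Cambridge University Press, 2016.

V. B. Priezzhev, D. Dhar, A. Dhar, and S. Krishnamurthy. Eulerian walkers as a model of self-organized criticality. *Phys. Rev. Lett.*, 77, 1996.

L. Serrano, J. Han, E. Oyallon, S. Ho, and R. Morel. Test-time generalization for physics through neural operator splitting. arXiv:2602.00884, 2026.

R. S. Sutton. Learning to predict by the methods of temporal differences. *Machine Learning*, 3, 1988.

J. N. Tsitsiklis and B. Van Roy. An analysis of temporal-difference learning with function approximation. *IEEE Trans. Automat. Control*, 42, 1997.

L. van der Laan, V. Syrgkanis, and N. Kallus. Model selection for off-policy evaluation via Bellman tournaments. arXiv:2610.35748, 2026.

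T. Xie and N. Jiang. Batch value-function approximation with only realizability. *ICML*, 2021.

## A PROOFS FOR THE ORACLE INEQUALITY

### A.1 Proof of Lemma 3.1

Put $L=32m$ and $\Lambda=64K_m$, so that $\Lambda\ge2K_L$. For $0\le k\le L$, define

$$\psi_k(x)=\sup\Big\{\mathbb E\|x+M_k\|^p-\Lambda\sum_{i\le k}\mathbb E\|d_i\|^p\Big\},$$

with the supremum over dyadic martingales of length $k$. Each $\psi_k$ is convex, even and $p$-homogeneous. The zero martingale gives $\psi_k(x)\ge\|x\|^p$. The bound $\|x+M_k\|^p\le2\|x\|^p+2\|M_k\|^p$ and (2) give $\psi_k(x)\le2\|x\|^p$.

Take a first step $\pm s$ and continue nearly optimally from each endpoint. For $k<L$ this shows

$$\psi_k(x+s)+\psi_k(x-s)\le2\psi_{k+1}(x)+2\Lambda\|s\|^p.$$

Let $\psi=L^{-1}\sum_{k<L}\psi_k$. Averaging over $k$ and using $\psi_L(x)-\psi_0(x)\le\|x\|^p$ gives (3) with $\kappa=2\Lambda$. Finally, $\psi^{1/p}$ is the Minkowski functional of the symmetric convex set $\{\psi\le1\}$, so it is a norm. □

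### A.2 One comparison at one probe

Rescale so that $D=1$. In this subsection, $R$ denotes the risk at a fixed probe $\pi$.

**Lemma A.1 (Mean and second moment).** *For all $c,c'$, put $U=U(c,c')$ and $W=V(c)+V(c')$. Then*

$$\mathbb EU\ge\tfrac14R(c)-24m\kappa R(c')-43m\gamma+\mathbb EW,\qquad |U|\le14m,\qquad U^2\le136\,mW.$$

*Proof.* Let $y_j=\pi u^{j-h}$ and write the four errors as

$$x_j=a_j^c-y_j,\quad\bar x_j=b_j^c-y_j,\quad e_j=a_j^{c'}-y_j,\quad\bar e_j=b_j^{c'}-y_j.$$

Dropping the index $j$, define

$$\Phi(x,e)=2\psi(x)-\psi(x-e),\qquad\Delta(s)=\psi(x-s)+\psi(\bar x)-\psi(\bar x-s)-\psi(x).$$

Expanding both sides shows that the bracket in $T(c,c')$ equals

$$\psi(x-\bar e)-\psi(\bar x-e)=\Phi(x,e)-\Phi(\bar x,\bar e)+\Delta(e)+\Delta(\bar e).\tag{7}$$

*The $\Phi$ terms.* Let $x_j^0,e_j^0$ be the lead-$j$ errors of $c,c'$ from origin $0$. The pair $(\bar x_j,\bar e_j)$ is zero for $j\le h$ and equals $(x^0_{j-h},e^0_{j-h})$ otherwise. The laws of $(x_j,e_j)$ and $(x_j^0,e_j^0)$ are within total variation $\gamma$, and $\Phi\in[-2,4]$ on both pairs. With the convention $w_j=0$ for $j>H$, we have $w_j-w_{j+h}=1$ for $j\le H$. Hence

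$$\frac1H\sum_jw_j\,\mathbb E\big[\Phi(x_j,e_j)-\Phi(\bar x_j,\bar e_j)\big]\ge\frac1H\sum_j\mathbb E\Phi(x_j^0,e_j^0)-6m\gamma\ge\tfrac12R(c)-6R(c')-6m\gamma.\tag{8}$$

The last step uses $\psi(x-e)\le\frac32\psi(x)+3\psi(e)$, which follows from convexity with weights $\frac23,\frac13$ and from $p\le2$.

*The $\Delta$ terms.* Let $s\in\{e,\bar e\}$, $t=(x-\bar x+s)/2$ and $z=x-t$. Then $z+t=x$ and $z-t=\bar x-s$. Convexity gives $\psi(x-s)+\psi(\bar x)\ge2\psi(z)$. By (3),

$$\Delta(s)\ge-\kappa\|t\|^p-\frac{\|z\|^p}{16m}\ge-\kappa\|x-\bar x\|^p-\kappa\|s\|^p-\frac{\|x\|^p}{8m}.$$

Here we used $\|z\|^p\le2\|x\|^p+2\|t\|^p$ and $2\|t\|^p\le\|x-\bar x\|^p+\|s\|^p$. Also $\Delta(s)\ge-4$, because $x$ and $\bar x-s$ are differences of probe values. Together these give

$$\Delta(s)\ge-\rho(x-\bar x)-\rho(s)-\frac{\|x\|^p}{8m}.\tag{9}$$

Since $0\le\rho\le4$, the drift assumption yields

$$Q:=\frac mH\sum_j\mathbb E[\rho(e_j)+\rho(\bar e_j)]\le2m\kappa R(c')+4m\gamma.$$

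It also yields $H^{-1}\sum_j\mathbb E\|x_j\|^p\le R(c)+\gamma$. Combining (7)–(9) with $w_j\le m$,

$$\mathbb ET(c,c')\ge\tfrac14R(c)-6R(c')-7m\gamma-2\,\mathbb EV(c)-Q.$$

The inequality $\rho(e-\bar e)\le2\rho(e)+2\rho(\bar e)$ gives $\mathbb EV(c')\le2Q$. Therefore

$$\mathbb E(U-W)=\mathbb ET(c,c')+2\,\mathbb EV(c)-4\,\mathbb EV(c')\ge\tfrac14R(c)-6R(c')-7m\gamma-9Q.$$

The bound on $Q$ proves the first claim.

*Size of $U$.* We have $|T|\le2m$ and $0\le V\le4m$, so $|U|\le14m$. Since $\psi^{1/p}$ is a norm bounded by $2^{1/p}\|\cdot\|$, the function $\psi$ is $4$-Lipschitz on the unit ball. As $\psi$ is even,

$$|T(c,c')|\le\frac{4m}H\sum_j\big(\|a_j^c-b_j^c\|+\|a_j^{c'}-b_j^{c'}\|\big).$$

On the unit ball $\|v\|^2\le\rho(v)$, so Cauchy–Schwarz gives $T^2\le32mW$. Also $9(V(c)-V(c'))^2\le36mW$. Thus $U^2\le2(32+36)mW$. □

### A.3 Proof of Theorem 4.1

Let $\lambda=1/(136m)$, and let $U_i,R_i$ refer to probe $i$. Since $e^{-z}\le1-z+z^2$ for $|z|\le1$, Lemma A.1 gives

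$$\mathbb E\exp\Big(\lambda\big[\tfrac14R_i(c)-24m\kappa R_i(c')-43m\gamma-U_i(c,c')\big]\Big)\le1.\tag{10}$$

We combine probes by the coloring argument of Janson (2004). Suppose $Z_i$ is a function of the record of probe $i$ and $\mathbb Ee^{Z_i}\le1$. Hölder's inequality across classes and independence within classes give $\mathbb E\exp(\chi^{-1}\sum_iZ_i)\le1$. By Markov's inequality,

$$\mathbb P\Big(\frac1n\sum_iZ_i>\iota\Big)\le\frac{\delta}{3N}.\tag{11}$$

Let $c_\star$ minimize $R$, and put $\tau=24m\kappa R_\star+43m\gamma+136m\iota$. By (10), (11) and a union bound, with probability at least $1-\delta/3$,

$$\bar U(c,c_\star)\ge\tfrac14R(c)-\tau\quad\text{for every }c.$$

Antisymmetry then gives $\max_c\bar U(c_\star,c)\le\tau$. The definition of $\hat c$ gives $\bar U(\hat c,c_\star)\le\tau$. Hence $R(\hat c)\le8\tau$, which implies (5).

Each probe's future error lies in $[0,1]$, where $e^z\le1+2z$ and $e^{-z}\le1-z/2$. Two more applications of (11) show that, with probability at least $1-2\delta/3$, every $c$ satisfies

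$$E_c\le2R(c)+\iota,\qquad R(c)\le2E_c+2\iota.$$

Substituting these into (5) proves (6). □

## B PROOFS OF THE LOWER BOUNDS

In each proof we draw a system at random and bound the average risk. Some fixed system then satisfies the bound. Put $k=\lfloor H/(4h)\rfloor\ge1$, so that $m\le8k$ and $k(h+1)\le H/2$.

### B.1 Realizing forecasts by autonomous maps

We build periodic trajectories that rest near $0$ and then display a value $Y$. The candidates must guess $Y$ before it appears.

Let $\omega$ be uniform on a finite set $\Omega$, and let the phase $t$ run cyclically through $-2H,\dots,H-1$. A *schedule* specifies a value $Y(\omega)\in X$, labels $\ell_t(\omega)$ from a finite alphabet, and guesses $g_t^c(\omega)\in X$ for $c=1,2$. For $t<-H$, the label is blank and both guesses are $0$. For $t\ge0$, the label determines $Y$ and both guesses equal $Y$.

**The true map.** Take $J$ orbits for each $\omega$, indexed by $\Omega\times[J]$. Independently at each phase, assign them serial numbers by a uniformly random bijection onto $[J|\Omega|]$. The state of an orbit is its triple (phase, label, serial number). Its *nominal value* is $Y$ for $t\ge0$ and $0$ otherwise. The true map advances each orbit by one phase, and the uniform law on orbits and phases is invariant.

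**The candidates.** Add auxiliary states $[t,g,j]$ for each phase $t$, possible guess $g$ and $1\le j\le H$. The nominal value of $[t,g,j]$ is $g$ if $0\le t+j<H$ and $0$ otherwise. Candidate $c$ sends an orbit state to $[t,g_t^c,1]$ and sends $[t,g,j]$ to $[t,g,\min\{j+1,H\}]$.

**The embedding.** Before drawing the system, represent all possible triples and auxiliary states by distinct points of $X$ within $\epsilon\le1$ of their nominal values. Candidates fix all other points. The diameter is bounded independently of $J$ and $\epsilon$. A final rescaling to diameter at most $D$ therefore multiplies all risks by a constant independent of $n$.

From a phase $t\in[-H,-1]$, exactly $H+t+1$ leads land in the display. All other predictions are nominally exact. As $\epsilon\to0$,

$$R(c)=\sum_{t=-H}^{-1}q_t\,\mathbb E\|g_t^c-Y\|^p+o(1),\qquad q_t=\frac{H+t+1}{3H^2}\le\frac1{3H},\qquad\sum_{t\le-H/2}q_t\ge\frac1{24}.\tag{12}$$

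Let $\mathcal A$ be the event that the sampled trajectories have distinct indices in $[J]$. It is independent of their phases and latent variables, and $\mathbb P(\mathcal A)\ge1-(n+1)^2/J$. On $\mathcal A$, the serial numbers seen at each phase form a uniform tuple of distinct numbers, independently across phases. Given the phases, they carry no information about the latent variables or the schedule. This is a birthday argument of the kind used by Mou et al. (2020). For each $n$, we take $J$ large and $\epsilon$ small.

### B.2 Proof of Theorem 4.3(a)

Choose a dyadic martingale with

$$S:=\sum_{i\le k}\mathbb E\|d_i\|^p>0,\qquad\mathbb E\|M_k\|^p\ge K_kS/2.$$

Index its increments as $d_v$, where $v$ ranges over sign words of length less than $k$. Let $\Omega$ be the set of assignments of a sign to each such word. For an array $\alpha$ with entries in $\{-1,0,1\}$, put $Y(\alpha)=\sum_v\alpha_vd_v$.

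**A bijection that produces the martingale.** An assignment $\omega$ defines a path: $v_1(\omega)$ is the empty word, and $v_{i+1}(\omega)$ appends $\omega_{v_i(\omega)}$ to $v_i(\omega)$. Let $\Theta_i\omega$ reverse the signs at $v_1(\omega),\dots,v_i(\omega)$, and let $\Theta_0$ be the identity. This is a rotor walk on the tree (Priezzhev et al., 1996).

The map $\Theta_i$ is a bijection, because its inverse reverses the signs at $v_1(-\omega),\dots,v_i(-\omega)$. For uniform $\omega$, the signs along the path are independent and uniform. Therefore

$$Y(\omega)-Y(\Theta_k\omega)\ \text{ has the law of }\ 2M_k.\tag{13}$$

**Two worlds.** In both worlds the displayed value is $Y(\omega)$. For $0\le i\le k$, define the *stage-$i$ label* as

$$(\omega,\Theta_i\omega)\ \text{ in world 1},\qquad(\Theta_i^{-1}\omega,\omega)\ \text{ in world 2}.$$

In both worlds it is uniform on the graph of $\Theta_i$.

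The labels of stages $i$ and $i-1$ differ at one word only. That word is $v_i(\omega)$ in world 1 and $v_i(-\omega)$ in world 2. In both worlds it equals $v_i(\alpha)$, where $\alpha$ is the first component of either label. Define *mask $i$* by setting the entry at that word to $0$ in both components. Mask $i$ is then a function of either adjacent stage label, and these functions do not depend on the world.

Assign labels to phases as follows:

- stage $k$ to $-H\le t\le-k(h+1)$;
- stage $i$ to $t=-i(h+1)$, for $0<i<k$;
- mask $i$ to the $h$ phases between stages $i$ and $i-1$;
- stage $0$ to $t\ge0$.

Candidate $c$ guesses $Y$ of the $c$th component of the label. This defines the candidate maps on all triples, independently of the world and of the serial assignments.

**The worlds are indistinguishable.** Different stages are separated by at least $h$ frames. A prefix has $h+1$ frames, so it meets at most one stage, and every mask it contains is adjacent to that stage. Its label sequence therefore has the same law in both worlds. Choose the world uniformly. On $\mathcal A$, it remains uniform given everything the procedure sees.

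**The risks.** Suppose the test prefix ends at a phase in $[-H,-H/2]$ with label $(\alpha,\beta)$. The value to be displayed is equally likely to be $Y(\alpha)$ or $Y(\beta)$. By convexity, any prediction has expected nominal error at least $\|(Y(\alpha)-Y(\beta))/2\|^p$. By (12) and (13), the procedure's risk is at least $\mathbb E\|M_k\|^p/25$ for large $J$ and small $\epsilon$.

In world $c$, candidate $c$ guesses exactly except during masks. During mask $i$ its error is $\pm d_v$, with $v$ uniform among words of length $i-1$. Thus

$$R_\star\le\frac{hS}{3H}+o(1)\le\frac S{11k}.$$

Since $mK_m\le64kK_k$, we obtain $mK_mR_\star\le12\,\mathbb E\|M_k\|^p$. The procedure's risk is therefore at least

$$\frac{mK_mR_\star}{600}+\frac{\mathbb E\|M_k\|^p}{50}.$$

After rescaling, the last term is a positive constant independent of $n$. □

### B.3 Proof of Theorem 4.3(b) and (c)

**Part (b).** Let $r=\lfloor\log_2N\rfloor$. Take one fixed point and states $(i,t,s)$ with $i\in[r]$, $0\le t<2H$ and $s=\pm1$. Place them at distinct points of a set of diameter at most $D$, with $(i,t,1)$ and $(i,t,-1)$ at least $D/2$ apart.

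For $\theta\in\{\pm1\}^r$, let $G_\theta$ increase $t$ by one, except at *gate $i$*, where

$$G_\theta(i,2H-1,s)=(i,0,\theta_is).$$

The candidates are all the maps $G_\theta$, repeated if necessary to reach $N$. The truth is $G_\theta$ with $\theta$ uniform, so $R_\star=0$. Spread mass $\mu=\min\{1,Hr/(nh)\}$ uniformly over the states $(i,t,s)$ and put the rest on the fixed point. This law is invariant for every $\theta$.

The $n$ prefixes cross gate $i$ with probability at most $n\mu h/(2Hr)\le1/2$. A test prefix ending at $(i,t,s)$ with $t\ge H$ crosses no gate, while $t-H+1$ of its leads lie beyond gate $i$. Such pairs of phase and lead make up at least a quarter of all pairs. If gate $i$ is unobserved, $\theta_i$ is conditionally uniform, and the expected error at each such lead is at least $(D/4)^p$. The risk is thus at least $\mu(D/4)^p/8$, which proves (b).

**Part (c).** Take $r=1$ and $T=\lceil h/\gamma\rceil$, and lengthen the cycle to $T+h+H$ phases. Let the last observed state be uniform over $s$ and over the $T$ phases preceding the gate. The drift is at most $h/T\le\gamma$, and no prefix crosses the gate. The fraction of pairs of phase and lead that cross it is

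$$\frac1T\sum_{a=1}^{\min\{T,H\}}\frac{H-a+1}H\ge\frac12\min\{1,H/T\}\ge\frac18\min\{1,m\gamma\}.$$

Each again contributes expected error at least $(D/4)^p$. □

### B.4 Proof of Theorem 4.4

We construct four data arrays that a successful score would have to rank in a cycle.

Identify a line in $X$ with $\mathbb R$. On $\mathbb Z/2k\mathbb Z$, let $f(z)$ be the distance from $z$ to $0$. Let $\omega=(y,\sigma,\sigma')$ consist of a uniform point of this cycle and two uniform signs, all independent. Set $Y=f(y)$. Labels are blank for $t<0$ and equal to $Y$ for $t\ge0$.

For $0\le i<k$, stage $i$ occupies the phases $-(i+1)h,\dots,-ih-1$. Stage $k$ occupies $-H,\dots,-kh-1$. At stage $i$ the candidates guess $f(z_i^1)$ and $f(z_i^2)$, where

$$z_i^1=y+\sigma'(i\bmod2),\qquad z_i^2=y+\sigma i.$$

Realize this schedule as in Appendix B.1. The first candidate's guess is always within $1$ of $Y$. At stage $k$, the second has error $|k-2f(y)|$, whose mean is at least $k/2$. By (12),

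$$R(1)\le\tfrac13+o(1),\qquad R(2)\ge\frac{k^p}{96}-o(1).\tag{14}$$

**What a score sees.** Call a prefix *active* if it meets a stage $i\ge1$. The two candidates have identical rollouts on inactive prefixes. Condition on $\mathcal A$, on all phases and observed serial numbers, and on the inactive prefixes.

An active prefix has only blank labels. If its highest stage is $i$, it meets no stage other than $i$ and $i-1$. The rollouts of candidate $c$ on it are therefore determined by the *view* $(z_{i-1}^c,\ z_i^c-z_{i-1}^c)$, with the second entry recorded as a sign. The rule determining them is the same for both candidates. Hence both scores are values of one function $s$ of an array of views.

The pairs of views are independent across active prefixes. On each prefix they have the form

$$(z,\alpha)\ \text{ for candidate 1},\qquad(z+a\alpha+b\beta,\ \beta)\ \text{ for candidate 2}.\tag{15}$$

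Here $z$ and the signs $\alpha,\beta$ are independent and uniform, $a=(i-1)\bmod2$, and $b=i-1$.

**The cycle.** Define

$$(\alpha_0,\dots,\alpha_4)=(\alpha,\beta,-\alpha,-\beta,\alpha),\qquad\zeta_0=z,\qquad\zeta_{r+1}=\zeta_r+a\alpha_r+b\alpha_{r+1}.$$

Then $(\zeta_4,\alpha_4)=(\zeta_0,\alpha_0)$. Each consecutive pair $(\zeta_r,\alpha_r),(\zeta_{r+1},\alpha_{r+1})$ has law (15).

Doing this independently on every active prefix gives arrays $W_0,\dots,W_4$ with $W_4=W_0$. Each $(W_r,W_{r+1})$ is distributed as the pair of view arrays of candidates 1 and 2. The four inequalities $s(W_r)<s(W_{r+1})$ have equal probability and cannot all hold. So candidate 1 has the strictly lower score with probability at most $3/4$.

List the candidates in random order. On $\mathcal A$, candidate 2 is selected with probability at least $1/8$. For large $J$ and small $\epsilon$, (14) gives $\mathbb ER(\hat c)\ge k^p/800$ and $R_\star\le1/2$. Since $m^p\le64k^p$, half of $k^p/800$ dominates $c_0m^pR_\star$. After rescaling, the other half supplies $\eta$. □

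## C MARTINGALE CONSTANTS

The following facts are classical.

**Mean error and Hilbert norms.** The triangle inequality gives $K_m=1$ when $p=1$. Orthogonality gives $K_m=1$ when $p=2$ and $X$ is Hilbert.

**Lebesgue norms, $p=2$.** For $q\ge2$, Ball et al. (1994) give

$$\|x+s\|_q^2+\|x-s\|_q^2\le2\|x\|_q^2+2(q-1)\|s\|_q^2.\tag{16}$$

Iterating yields $K_m\le q-1$. For $1\le q\le2$, interpolation between $K_m\le m$ on $L^1$ and $K_m=1$ on $L^2$ gives $K_m\le m^{2/q-1}$. Disjointly supported unit increments attain this value.

**Maximum norm, $p=2$.** Take $q=2\log_2g$, so that $\|x\|_\infty^2\le\|x\|_q^2\le2\|x\|_\infty^2$. By (16), $\|\cdot\|_q^2$ is an explicit $4(q-1)$-gauge, and $K_m\le\min\{m,2(q-1)\}$. Conversely, take $r=\min\{m,\lfloor\log_2g\rfloor\}$ sign vectors whose coordinates realize all $2^r$ sign patterns. Every signed sum of them has norm $r$, so $K_m\ge r$.

**Superreflexivity, $p>1$.** If $X$ is superreflexive, there are $q\in(1,p]$ and $C_X<\infty$ such that

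$$\mathbb E\|M_m\|^p\le C_X\,\mathbb E\Big(\sum_i\|d_i\|^q\Big)^{p/q}$$

for all dyadic martingales (Pisier, 1975; 2016, Chapter 10). Hölder's inequality gives $(mK_m)^{1/p}=O(m^{1/q})=o(m)$.

If $X$ is not superreflexive, neither is $X^*$. For some $\theta>0$, the unit ball of $X^*$ then contains dyadic martingales $x_0^*+\sum_i\varepsilon_id_i^*$ of every length with $\|d_i^*\|\ge\theta$ (James, 1972). Choose unit vectors $d_i\in X$ with $d_i^*(d_i)\ge\theta/2$. Pairing the two martingales gives $\mathbb E\|M_m\|\ge m\theta/2$, and hence $(mK_m)^{1/p}\ge m\theta/2$. □
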